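# Low Stretch Random Cut Forests For Every $L_p$ Norm On Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well random cut trees preserve distances. The robust random cut tree preserves $L_1$ distances up to an expected factor that is linear in the dimension $d$ and grows with the spread of the data. We give a cutting rule whose expected stretch on $n$ points is $O(\log n\cdot\log 2p)$ under any $L_p$ norm, and $O(\log n\log\log d)$ under $L_\infty$. The tree is built in $O(nd\log n)$ expected time and is maintained on a dynamic stream in $d^{1+o(1)}\log^2 n$ expected amortized time per update. We also determine the best stretch attainable with axis-parallel cuts alone: it is $\Theta(\log^2 n)$ for $L_1$ and $\Theta(\log n\log\log n)$ for $L_\infty$.

## 1. Introduction

A random cut tree summarizes a point set by splitting it recursively at random. Guha et al. (2016) proposed forests of such trees as a sketch for anomaly detection on streams, and justified the sketch by showing that it approximately preserves distances. Their work leaves two questions: (1) how accurately can such a tree preserve $L_p$ distances while remaining cheap to build and update? and (2) how much is lost by insisting that every cut be axis-parallel?

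Throughout, $S\subset\mathbb R^d$ has $n\ge2$ points, $\|\cdot\|$ is the $L_p$ norm, and $\log$ is base 2. A *cut tree* is a rooted binary tree whose leaves are the points of $S$ and whose internal nodes carry weights. The *tree distance* $D_T(u,v)$ is the weight of the least common ancestor of $u$ and $v$. A random tree has *stretch* $\alpha$ if, for all distinct $u,v\in S$,
$$D_T(u,v)\ge\|u-v\|\ \text{ always},\qquad \mathbb E\,D_T(u,v)\le\alpha\|u-v\|.$$
A tree is *axis-parallel* if each node splits its points by a threshold on one coordinate.

Theorem 1 of Guha et al. (2016) bounds the $L_1$ stretch of their robust random cut tree (RRCT) by $d$ times a logarithmic factor. Passing to $L_p$ costs another factor $d^{1-1/p}$. For question (1) we use the following tree instead.

**Definition 1** *For $p<\infty$, a **median cut tree** on a set $C$ of $m\ge2$ points is generated as follows. Steps 1–3 form one **round**.*

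1. *Let $c$ be a coordinatewise median of $C$, and let $r>0$ be the $\lceil m/2\rceil$-th largest of the distances $\|x-c\|$, $x\in C$. Set $\rho=2^Ur$ with $U\sim\mathrm{Uniform}[0,1]$.*
2. *Cut off the shells $\{x:2^{\ell-1}\rho<\|x-c\|\le2^\ell\rho\}$, $\ell\ge1$, outermost first. The node that cuts off shell $\ell$ has weight $2^{\ell+1}\rho$.*
3. *Divide the remaining ball by the axis-parallel cuts of Algorithm 1, with scale $s=r$ and with $R$ the points of $C$ in the ball. These nodes have weight $2\rho$.*
4. *Omit the cuts that have an empty side, and recurse in each region that has at least two points.*

*A forest is a collection of independent trees.*

If $p>\log 2d$, including $p=\infty$, we build the tree with exponent $\log 2d$ instead. This multiplies every distance by a factor between 1 and 2. Write
$$\kappa=\log\big(2\min\{p,\ \log 2d,\ \log 2n\}\big).$$
All hidden constants are absolute. Running times count real arithmetic, floor, $\exp$, $\log$ and uniform sampling at unit cost.

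**Theorem 1 (Section 2)** *For every $p\in[1,\infty]$, the median cut tree on $S$ has stretch $O(\kappa\log n)$. It is built in expected time $O(nd\log n)$.*

For each fixed $p$ this matches the $O(\log n)$ bound of Fakcharoenphol et al. (2004), whose construction uses all pairwise distances. The fast constructions known to approach that bound are for $p\le 2$ (Jayaram et al., 2024; Goranci et al., 2025). For $L_\infty$, Krauthgamer et al. (2026) compute a padded decomposition of a *single scale* with parameter $O(\log n\log\log d)$ in time $\tilde O(nd^2)$. Stacking such decompositions into a tree as in Bartal (1996) loses another logarithm. Theorem 1 avoids that loss, and its running time is linear in $d$.

The guarantee survives insertions and deletions.

**Theorem 2 (Section 3)** *Consider a sequence of insertions and deletions, fixed in advance, that starts from the empty set and keeps at most $n$ points. A cut tree with stretch $O(\kappa\log n)$ after every update can be maintained in expected space $O(nd)$ and expected amortized update time $O(2^\lambda d\log^2n)$. Here $\lambda=\lceil p'/\log 2p'\rceil$ and $p'=\min\{p,\log 2d\}$.*

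Thus the update time is of order $d\log^2 n$ for each fixed $p$, and is $d^{1+O(1/\log\log d)}\log^2n$ for all $p$.

The shell cuts in Step 2 are not axis-parallel, which brings us to question (2). They can be removed at a price.

**Theorem 3 (Section 5)** *For every $p\in[1,\infty]$ there is a random axis-parallel tree on $S$ with stretch $O\big((\log n)^{1+1/p}\log(2\min\{p,\log 2n\})\big)$.*

**Theorem 4 (Section 5)** *Let $n$ be sufficiently large.*

*(i) For every $p\in[1,\infty]$ and $d\ge\ln^3n$, there is a set of at most $n$ points in $\mathbb R^d$ on which every random axis-parallel tree has stretch $\Omega(\kappa\log n)$. This also holds if $D_T$ is instead the path length under arbitrary edge lengths.*

*(ii) For $p=1$ and $d=\lfloor n^{1/4}\rfloor$, there is a set of at most $n$ points on which every random axis-parallel tree has stretch $\Omega(\log^2n)$.*

In the model of Guha et al. (2016), with axis-parallel cuts and weights at the least common ancestor, the optimal dimension-free stretch is therefore $\Theta(\log^2n)$ for $L_1$. It is $\Theta(\log n\cdot\log\min\{p,\log n\})$ for every $p\ge\log\log n$. Moreover, for no $p$ can an axis-parallel rule improve on the order of Theorem 1 when $d\ge\ln^3n$.

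## 2. Defining the Cuts

In Sections 2 and 3 we assume $p\le\log 2d$ when proving the theorems; the lemmas hold for any finite $p$. Let $\lambda=\lceil p/\log 2p\rceil$.

Say that a point gains $h$ bits when the set containing it shrinks by a factor $2^h$. Each point gains $\log n$ bits on its way to a leaf. We want cuts whose expected cost to a pair $u,v$ is $O(\kappa)\|u-v\|$ per bit gained by $u$ and $v$. The cuts are drawn in two stages. A rough threshold is first drawn independently of the data. It is then moved toward the median, into a window where the number of points beyond it is either stable or very small.

Given a center $c$ and a scale $s$, let $x^{(1)},\dots,x^{(2d)}$ list the numbers $(x_i-c_i)_+/s$ and $(c_i-x_i)_+/s$. Then
$$\sum_j (x^{(j)})^p=\frac{\|x-c\|^p}{s^p},\qquad \sum_j|u^{(j)}-v^{(j)}|^p\le\frac{\|u-v\|^p}{s^p}.\tag1$$

**Algorithm 1** Pass.

*Input:* a set $C$ of $m\ge2$ points with coordinatewise median $c$, a subset $R\subseteq C$, and a scale $s>0$.

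Let $k=\lceil\log(2\min\{\lambda,\log m\})\rceil$. For $j=1,\dots,2d$:

1. For $t>0$ let $N(t)=|\{x\in R:x^{(j)}>t\}|$ and $H(t)=\log(m/N(t))\in[1,\infty]$.
2. Draw $a>0$ independently, with $\Pr[a>t]=e^{-t^p}$.
3. If $H(a/2)\ge\lambda$, the step is *light*. Set $W=[a/2,a]$ and $h=p$.
4. Otherwise the step is *heavy*. Split $[a/4,a/2]$ into $k$ equal intervals. Let $W=[w,w']$ be the first with $H(w')\le2H(w)$, and set $h=H(w)$.
5. Draw $\theta_j\in W$ with density proportional to $e^{3ht/|W|}$.
6. Cut off the halfspace $\{x:x^{(j)}>\theta_j\}$. Let $P_j$ be the points of $R$ in it, and remove them from $R$.

The window in line 4 exists. Otherwise $H(a/2)>2^k$, whereas a heavy step has $H(a/2)\le\min\{\lambda,\log m\}$.

A pass divides space into regions $Q_1,\dots,Q_{2d}$ and a *kernel*. The region $Q_j$ consists of the points first cut off at step $j$, and the kernel consists of those never cut off. Put $\psi_j=\min\{\lambda,\log(m/|P_j|)\}$. Define $\Psi(x)=\psi_j$ on $Q_j$ and $\Psi(x)=0$ on the kernel.

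**Lemma 1** *(i) Each $|P_j|\le m/2$. Any $x\in\mathbb R^d$ lies in the kernel with probability at most $\exp(-\|x-c\|^p/s^p)$.*

*(ii) Let $u,v\in\mathbb R^d$. Suppose that both belong to the input set $R$, or that $\lambda\le\log m$. Then they lie in different regions with probability at most*
$$O(k)\,\frac{\|u-v\|}{s}\,\big(1+\mathbb E\Psi(u)+\mathbb E\Psi(v)\big).$$

The regions of a round are its shells and the intersections of its ball with the regions of its pass. The next lemma allows the current points to differ slightly from those on which the round was built. Let $\eta=2^{-\lambda}/16$.

**Lemma 2** *Run a round on $C$, and let $Y$ be a fixed set with $|Y\triangle C|\le\eta|C|$. For $x\in\mathbb R^d$, let $Y(x)$ be the points of $Y$ in the region of $x$. For $x\in Y$, let $\Gamma(x)=\log(|Y|/|Y(x)|)$.*

*(i) $\mathbb E\max_x|Y(x)|\le\frac56|Y|$.*

*(ii) For $u,v\in Y$, let $X$ be the weight of the node of this round that separates them, or 0 if there is none. Then*
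$$\mathbb EX\le O(k)\,\|u-v\|\;\mathbb E[\Gamma(u)+\Gamma(v)].$$

Both lemmas are proved in the supplementary material below.

**Proof of Theorem 1.** The points at a node of weight $\omega$ lie in a ball of radius $\omega/2$. Hence $D_T(u,v)\ge\|u-v\|$.

Apply Lemma 2 with $Y=C$ to each round, conditionally on the rounds above it. By (i), the region of a point still has two or more points after $i$ rounds with probability at most $(5/6)^in$. So each point meets $O(\log n)$ rounds in expectation.

The distance $D_T(u,v)$ is the sum of $X$ over the rounds that contain both points. The values $\Gamma(u)$ are nonnegative and add up to $\log n$ over the rounds containing $u$, and likewise for $v$. Since $k=O(\kappa)$, summing (ii) gives $\mathbb ED_T(u,v)=O(\kappa\log n)\|u-v\|$.

A round takes $O(md)$ expected time. Medians are found by selection, the $k+1$ counts in line 4 by bucketing in time $O(m+k)=O(m)$, and the shells by hashing their indices. Sorting the nonempty shells costs $O(n\log n)$ in total, because the tree has $n-1$ internal nodes. ∎

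If an ultrametric is wanted, replace each weight by the smallest weight on its path to the root. Both stretch inequalities remain true.

## 3. Tree Maintenance on a Stream

We store each round with its center, scale, radius and $2d$ thresholds, the size $m$ of the set it was built on, and a counter starting at 0. A balanced search tree points to the structures of its nonempty regions. The cut tree is read off by omitting the cuts that currently have an empty side. Insertions and deletions use the same procedure.

**Algorithm 2** UpdatePoint($x$).

1. If the structure holds at most one point, apply the update and build it anew.
2. Otherwise increment the counter of its top round. If the counter exceeds $\eta m$, apply the update and rebuild this structure from its points by Definition 1.
3. Otherwise find the region of $x$ and recurse in the structure of that region.

**Lemma 3** *Fix a time in the stream, and condition on the cuts of all rounds above a stored round. Then the set $C$ on which it was built and its current set $Y$ are determined, and $|Y\triangle C|\le\eta|C|$. Its cuts are distributed as those of a fresh round on $C$.*

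*Proof.* The times at which the top round of a structure is rebuilt depend only on the initial set of the structure and the updates sent to it. They do not depend on its random choices. This proves the claim for the top round, and the counter bounds $|Y\triangle C|$. Now condition on the cuts of that round. The structure in a region $Q$ was built with fresh randomness on $C\cap Q$, and then received the later updates that lie in $Q$. These are now fixed, so the claim follows by induction on depth. ∎

**Proof of Theorem 2.** Weights bound the diameters of regions of space, so they dominate the distances among the current points. Lemma 3 lets us apply Lemma 2 to each stored round, conditionally on the rounds above it. The proof of the stretch bound in Theorem 1 then applies unchanged.

By Lemma 2(i), a stored round has at least two nonempty regions with conditional probability at least $1/6$. Fewer than $n$ rounds have this property. So at most $6n$ rounds are stored in expectation, and the expected space is $O(nd)$.

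Lemma 2(i) covers every $x\in\mathbb R^d$, so an update visits $O(\log n)$ rounds in expectation. Each visit takes $O(d+\log n)$ time. A rebuild at counter value $b>\eta m$ involves at most $(1+1/\eta)b$ points. By Theorem 1 its expected cost is $O(2^\lambda d\log n)$ per increment of that counter. Dismantling the old structure is charged to its creation. The total is $O(2^\lambda d\log^2n)$ per update. ∎

## 4. The RRCT and Other Related Work

### 4.1. The Robust Random Cut Tree

The RRCT chooses a uniformly random axis-parallel cut of the bounding box. It weights each node by the sum of the side lengths of that box. Both losses in its $L_1$ guarantee really occur.

**Example 1 (Dimension.)** On the unit vectors $e_1,\dots,e_d$, each cut removes one random point, and a node with $q$ points has weight $q$. The stretch is $\Omega(d)$.

**Example 2 (Spread.)** On $\{0,1,2,4,\dots,2^{n-2}\}$, the point $2^i$ is still present when 0 and 1 are separated with probability $2^{-i}$. So $\mathbb ED_T(0,1)=n/2$. The logarithmic factor in the bound of Guha et al. (2016) must therefore be read as depending on the extent of $S$ rather than its cardinality.

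### 4.2. Other Related Work

Probabilistic tree embeddings of general metrics were developed by Bartal (1996) and made optimal by Fakcharoenphol et al. (2004). For $p\in[1,2]$ and points in $[\Phi]^d$, Jayaram et al. (2024), building on Chen et al. (2022), maintain a tree with expected distortion $\tilde O(\log(nd\Phi))$. Goranci et al. (2025) obtain $O_\epsilon(\log n)$ for $L_2$ with update time $\tilde O(n^\epsilon+d)$.

The closest algorithms come from explainable clustering. Makarychev & Shan (2021) and Makarychev et al. (2025) build threshold trees for $k$-medians. The latter paper peels points away from a coordinatewise median using thresholds with distribution function proportional to $t^p$, and rebuilds cells after enough updates. Our pass follows this pattern. Their objective is different, and their bound is linear in $p$.

Several other ingredients are known. The search for a window on which $H$ at most doubles is the region growing argument of Seymour (1995), and a similar argument underlies the $L_\infty$ nearest neighbor structure of Indyk (2001). Reducing $L_p$ to $L_\infty$ by exponential random variables appears in Andoni (2009). Andoni & Nosatzki (2025) obtain an $O(\log p)$ approximation for nearest neighbor search. Truncated exponential cuts and the protection of very close pairs come from Bartal (1996). Randomly scaled radii and telescoping charges come from Fakcharoenphol et al. (2004), and partial rebuilding from Overmars (1983). The new step is Lemma 1(ii), which holds for each individual pair and loses only $\log p$.

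Theorem 4(i) uses a product distribution with doubly exponential tails and an isoperimetric inequality for it. Andoni et al. (2008) introduced this idea for nearest neighbor lower bounds.

## 5. Axis-Parallel Trees

### 5.1. Removing the Shells

Without shells, a pass must be fine enough to remove every distant point.

**Proof of Theorem 3.** We may assume $p\le\log(2dn)$. Lowering a larger $p$ to this value changes the distances and the claimed bound only by constant factors.

A round on a set $C$ of diameter $\Delta>0$ now consists of one pass with $R=C$ and
$$s=\frac{\Delta}{4(\ln4n)^{1/p}}.$$
Since $\Psi\le\log n$ on $C$, Lemma 1(ii) shows that the pass separates $u,v\in C$ with probability at most $Kn^3\|u-v\|/\Delta$, for an absolute constant $K\ge1$. Discard the pass if it separates two points of $C$ at distance less than $\Delta/(4Kn^6)$. This has probability at most $1/(4n)$. Otherwise keep its cuts and give them weight $\Delta$. Recurse in each region, or on $C$ again after a discard. The weights clearly dominate the distances.

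By Lemma 1(i), with probability at least $3/4$ all points of $C$ in the kernel are within $\Delta/4$ of $c$. So with probability at least $1/2$ the pass is kept, and every region has at most half the points or at most half the diameter. In particular the construction terminates almost surely.

Fix $u,v$ at distance $\delta$. Call a round *relevant* if it contains both and $\Delta\le4Kn^6\delta$. Only a relevant round can separate them. Over the relevant rounds, $\log(|C|\Delta/\delta)$ is nonnegative, nonincreasing and $O(\log n)$. Each such round, with probability at least $1/2$, either lowers it by at least 1 or is the last. So there are $O(\log n)$ relevant rounds in expectation.

Define $\Gamma$ as in Lemma 2 with $Y=C$, and set $\Gamma=0$ after a discard. A kept pass has $\Psi\le\Gamma$ on $C$. Hence $\mathbb E\Psi\le\mathbb E\Gamma+(\log n)/(4n)$. By Lemma 1(ii), the expected cost of a relevant round is at most
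$$O\big(k(\log n)^{1/p}\big)\,\delta\,\big(1+\mathbb E\Gamma(u)+\mathbb E\Gamma(v)\big).$$
The last factor sums to $O(\log n)$ in expectation, and $k=O(\log(2\min\{p,\log 2n\}))$. ∎

### 5.2. Lower Bounds

Theorem 4 rests on two obstructions, both established in the supplementary material. In (i), the data consist of close pairs that are far from one another. Axis-parallel cuts break a constant fraction of the pairs before the boxes become small. In (ii), the origin is surrounded by sparse outliers at many scales. Whichever $j$ coordinates are cut first, an outlier at distance $\Omega(d\log n/j)$ stays with the origin.

## 6. Conclusions and Future Work

Median cut trees preserve $L_p$ distances within an expected factor $O(\kappa\log n)$. They can be built in near-linear time and maintained on a stream. For axis-parallel trees, the upper and lower bounds match at $p=1$ and for $p\ge\log\log n$.

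Three questions remain open. First, we have not determined the optimal axis-parallel stretch for the intermediate values of $p$. Second, Theorem 4 does not rule out removing $\kappa$ in near-linear time by using other kinds of cuts. Third, an updated RRCT has exactly the distribution of a fresh one, whereas Algorithm 2 preserves only the stretch guarantee. It would be useful to have both properties.

## Supplementary Material

### A. Proof of Lemma 1

Write $a_j$ for the value of $a$ at step $j$.

**(i)** The first claim holds because $c$ is a median. A point $x$ of the kernel satisfies $x^{(j)}\le\theta_j\le a_j$ for all $j$. The $a_j$ are independent, so (1) gives the second claim.

**(ii)** Let $y_j=\max\{u^{(j)},v^{(j)}\}$ and $I_j=[\min\{u^{(j)},v^{(j)}\},y_j)$. Let $A_j$ be the event that neither point is cut off before step $j$. Let $f_j$ and $F_j$ be the density and distribution function of $\theta_j$, given $a_j$ and the earlier steps. With $g_j(t)=\mathbb E[\mathbf 1_{A_j}\,tf_j(t)]$,
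$$\Pr[u,v\text{ separated}]=\sum_j\int_{I_j}\frac{g_j(t)}t\,dt.$$

Since $(e^z-1)/z\ge e^{z/2}$ for $z>0$, we have $3h/(e^{3h}-1)\le4^{-h}$. So for $t\in W$,
$$tf_j(t)=\frac{t}{|W|}\Big(3hF_j(t)+\frac{3h}{e^{3h}-1}\Big)\le\frac t{|W|}\big(3hF_j(t)+4^{-h}\big).\tag2$$
Here $t/|W|\le2k$ in a heavy step, and $t/|W|\le2$ in a light step.

*Combining the coordinates.* We have $k\le\lambda\le2p$ and $1\le h\le 2p$, so (2) gives $tf_j(t)\le48p^2\le48^p$. Also $f_j(t)=0$ unless $a_j\le4t$, which has probability at most $(4t)^p$. Hence $g_j(t)\le(192t)^p$, and so $g_j(t)/t\le192\,g_j(t)^{1-1/p}$.

Put $G_j=\sup_{t\in I_j}g_j(t)$, with $G_j=0$ if $I_j$ is empty, and let $G=\sum_jG_j$. By Hölder's inequality and (1),
$$\Pr[u,v\text{ separated}]\le192\sum_j|I_j|\,G_j^{1-1/p}\le192\frac{\|u-v\|}{s}\,G^{1-1/p}\le192\frac{\|u-v\|}s(1+G).\tag3$$

*Bounding $G$.* The events $B_j=A_j\cap\{\theta_j<y_j\}$ are disjoint. On $B_j$, at least one of $u,v$ lies in $Q_j$. Therefore
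$$\sum_j\mathbf 1_{B_j}\psi_j\le\Psi(u)+\Psi(v).\tag4$$
Fix $t\in I_j$ and work on $A_j$. Then $F_j(t)\le F_j(y_j)$, and $F_j(y_j)$ is the conditional probability of $B_j$.

In a heavy step, $N(w')\le|P_j|\le N(w)$ for every value of $\theta_j$. So $\psi_j\ge h$ and $|P_j|/m\ge4^{-h}$. By (2), $tf_j(t)$ is at most the conditional expectation of $6k\mathbf 1_{B_j}\psi_j+2k|P_j|/m$.

In a light step, $\psi_j=\lambda$, and (2) gives
$$tf_j(t)\le6pF_j(y_j)+2\cdot4^{-p}\,\mathbf 1[a_j\le4y_j].$$
For the second term, note that $a_j$ is independent of $A_j$, and that $\Pr[a_j\le4y_j]\le4^p\Pr[a_j<y_j]$ by concavity of $1-e^{-z}$. Since $a_j<y_j$ implies $\theta_j<y_j$, this term contributes at most $2\Pr[B_j]$ to $g_j(t)$. For the first term there are two cases.

- Suppose $\lambda\le\log m$. Then $k\ge\log2\lambda$. From $\log2p\le2\sqrt p$ we get $p\le(2\lambda)^2$, so $\log 2p\le3k$ and $p\le3k\lambda$. The term is at most the conditional expectation of $18k\mathbf 1_{B_j}\psi_j$.
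- Suppose $\lambda>\log m$. Then a light step has $N(a_j/2)=0$. By hypothesis $u,v$ are still in $R$, so $y_j\le a_j/2$ and the term is zero.

Altogether,
$$G_j\le18k\,\mathbb E[\mathbf 1_{B_j}\psi_j]+2k\,\mathbb E|P_j|/m+2\Pr[B_j].$$
The sets $P_j$ are disjoint, so (4) gives $G\le18k\,\mathbb E[\Psi(u)+\Psi(v)]+2k+2$. Substituting in (3) completes the proof. ∎

### B. Proof of Lemma 2

**(i)** Each shell and each $Q_j$ holds at most $m/2$ points of $C$. Let $Z$ consist of the $\lceil m/2\rceil\le2m/3$ points of $C$ farthest from $c$. By Lemma 1(i), each of them lies in the kernel with probability at most $1/e$. Every region holds at most $m/2+|Z\cap\text{kernel}|$ points of $C$, and this quantity has expectation below $3m/4$. Since $\eta\le1/32$,
$$\frac{\mathbb E\max_x|Y(x)|}{|Y|}\le\frac{3/4+\eta}{1-\eta}\le\frac56 .$$

**(ii)** Let $\delta=\|u-v\|$, and assume $z=\|u-c\|\le z'=\|v-c\|$. A shell cut separates the pair only if $2^{i+U}r\in[z,z')$ for some integer $i$. This has probability at most $\min\{1,\log(z'/z)\}$, and the weight of that cut is less than $4z'$. If $z'\le2\delta$, the expected cost is at most $8\delta$. Otherwise $z\ge z'/2$, and the expected cost is at most $4z'\delta/(z\ln2)\le12\delta$.

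Now condition on a value of $U$ for which both points lie in the ball. If $Y=C$, then $u,v\in R$. If $Y\ne C$, then $\eta m\ge1$ and so $\lambda\le\log m$. Lemma 1(ii) applies in either case. The weight is $2\rho\le4s$, so the expected cost of the pass is $O(k)\,\delta\,(1+\mathbb E\Psi(u)+\mathbb E\Psi(v))$.

For $x\in Y$ in the ball and in $Q_j$,
$$\frac{|Y(x)|}{|Y|}\le\frac{|P_j|+\eta m}{(1-\eta)m}\le2\cdot2^{-\psi_j}.$$
Thus $\Psi(x)\le1+\Gamma(x)$, which also holds in the kernel. Averaging over $U$ gives
$$\mathbb EX\le O(k)\,\delta\,\big(1+\mathbb E\Gamma(u)+\mathbb E\Gamma(v)\big).$$
By (i) and Jensen's inequality, $\mathbb E\Gamma(u)\ge\log(6/5)$. This absorbs the constant term. ∎

### C. Proof of Theorem 4(i)

Padding with zero coordinates lets us assume $d\le n^{1/10}$, and changes $\kappa$ only by a constant factor. Set
$$\beta=\min\{4p,\tfrac12\ln d\},\qquad\gamma=\frac{20}{\ln n},\qquad M=1+\Big\lfloor\frac{\ln\beta}\gamma\Big\rfloor .$$
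Then $\beta\ge4$, $\gamma\beta\le1$ and $M=\Theta(\kappa\log n)$.

*One coordinate.* Let $Z\in\{0,\dots,M-1\}$ have tail $\sigma(t)=\Pr[Z\ge t]=\exp(1-e^{\gamma t})$ for $0\le t<M$. Let $\pi(t)=\Pr[Z=t]$. In this range $\gamma e^{\gamma t}\le1$, so
$$\pi(t)\ge\sigma(t)\big(1-e^{-\gamma e^{\gamma t}}\big)\ge\tfrac12\gamma e^{\gamma t}\sigma(t).$$
Let $(\xi,\xi')$ be $(Z,Z+1)$ or $(Z+1,Z)$ with equal probability, and let $\mu$ be the common law of $\xi$ and $\xi'$.

An event of probability $q$ has entropy at most $q\ln(e/q)$ nats, and this bound increases with $q$. Since $\Pr[\xi>t]\le\sigma(t)$, the event $\{\xi>t\}$ has entropy at most $\sigma(t)e^{\gamma t}\le2\pi(t)/\gamma$. The bound $2\pi(t)/\gamma$ also holds for $t=-1$ and $t=M$, where the entropy is zero.

For an integer interval $I=[a,b]\subseteq[0,M]$, the event $\{\xi\in I\}$ is determined by $\{\xi>a-1\}$ and $\{\xi>b\}$. Subadditivity of entropy gives
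$$\mu(I)\ln\frac1{\mu(I)}\le\frac2\gamma\big(\pi(a-1)+\pi(b)\big)=\frac4\gamma\Pr[\xi\in I,\ \xi'\notin I].$$
Using $1-z\le e^{-z}$, we obtain
$$\Pr[\xi,\xi'\in I]\le\mu(I)^{1+\gamma/4}.\tag5$$

*The point set.* Draw $\lfloor n/2\rfloor$ independent pairs $(x,x')$ of points in $\{0,\dots,M\}^d$, where the $(x_i,x_i')$ are independent copies of $(\xi,\xi')$. Each pair is at distance $\delta=d^{1/p}$. Write $\mu$ also for the product measure. With probability $1-o(1)$ the following two properties hold.

(a) For every box $B$ of the grid, the fraction of pairs contained in $B$ is at most $\mu(B)^{1+\gamma/4}+n^{-1/3}$.

This follows from (5), Hoeffding's inequality, and a union bound over at most $(M+1)^{2d}=\exp(o(n^{1/3}))$ boxes.

(b) Points $x,y$ from different pairs are at distance at least $\Lambda=(M/2-2)\,\delta/(2e^4)$.

Indeed, $\Pr[x_i\ge M-1]\ge e^{1-\beta}$ and $\Pr[y_i\le M/2+1]\ge1-e^{1-\sqrt\beta}\ge1/2$. So each coordinate independently has $x_i-y_i\ge M/2-2$ with probability at least $e^{-\beta}\ge d^{-1/2}$. By the Chernoff bound, at least $de^{-\beta}/2$ coordinates do so, except with probability $e^{-\sqrt d/8}=o(n^{-2})$. Since $\beta\le4p$, property (b) follows by a union bound.

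Fix a set $S$ with both properties.

*Any tree.* Take an axis-parallel tree on $S$ whose distances dominate those of $S$. The grid points that reach a node form a box. Each cut shrinks this box, so the depth is at most $dM$. Call a node *large* if its box has measure at least $\tau=n^{-1/10}$. Boxes at equal depth are disjoint, so there are at most $(dM+1)/\tau=O(Mn^{1/5})$ large nodes.

The maximal nodes that are not large are children of large nodes, and their boxes are disjoint. By (a), the fraction of pairs contained in one of these boxes is at most
$$\tau^{\gamma/4}+O(Mn^{1/5})\,n^{-1/3}=e^{-1/2}+o(1).$$
Every other pair has a large least common ancestor.

Suppose that two pairs $(x,x')$ and $(y,y')$ have the same least common ancestor, with $x$ and $y$ on the same side. For node weights and for path lengths alike, (b) gives
$$D_T(x,x')+D_T(y,y')=D_T(x,y')+D_T(y,x')\ge2\Lambda .$$
So at most one pair per large node has tree distance below $\Lambda$. Hence in every such tree at least a third of the pairs have tree distance at least $\Lambda$. Under any distribution of trees, some pair therefore has expected tree distance at least $\Lambda/3=\Omega(\kappa\log n)\,\delta$. ∎

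### D. Proof of Theorem 4(ii)

Let $S\subseteq\{0,1\}^d$ contain the origin and $e_1,\dots,e_d$. For each integer $j$ with $\ln n\le j\le d/2$, add $\lfloor n^{3/4}\rfloor$ random vectors whose coordinates are independently 1 with probability $\alpha_j=(\ln n)/(8j)$. Then $|S|\le n$.

Fix a set $J$ of $j$ coordinates. A vector drawn for $j$ vanishes on $J$ with probability $(1-\alpha_j)^j\ge n^{-1/4}$. Its number of ones outside $J$ is independent of this event and has mean at least $\alpha_jd/2\ge(\ln n)/8$. By Chebyshev's inequality, that number is at least $\alpha_jd/4$ with probability at least $1/2$.

The probability that no vector has both properties is thus $\exp(-\Omega(\sqrt n))$, while there are at most $2^d$ sets $J$. So we can fix $S$ such that, for every $J$ with $\ln n\le|J|\le d/2$, some point of $S$ vanishes on $J$ and has norm at least $d\ln n/(32|J|)$.

Take an axis-parallel tree on $S$ whose distances dominate those of $S$, and follow the path from the root to the origin. Each node on the path cuts a new coordinate $i$ and is the least common ancestor of $0$ and $e_i$. All $d$ coordinates occur. For $\ln n\le j\le d/2$, the node reached after $j$ cuts has diameter at least $d\ln n/(32j)$.

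The weight of a node dominates every distance across its cut. By the triangle inequality it is at least half the diameter of the node. Therefore
$$\frac1d\sum_{i=1}^dD_T(0,e_i)\ge\sum_{\ln n\le j\le d/2}\frac{\ln n}{64j}=\Omega(\log^2n).$$
Since $\|e_i\|=1$, taking expectations shows that the stretch is $\Omega(\log^2n)$. ∎
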